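# Beyond Condition-Number Rates for Variance-Reduced Hard Thresholding in Graph Sparsity Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced hard thresholding with head and tail projections was shown to converge linearly on graph sparsity models when the restricted condition number $\kappa$ is below $16/15$. We give a method for every $\kappa$ and all projection constants, assuming restricted convexity and smoothness on an $O(\kappa)$-fold enlargement of the model. For $n$ summands, sparsity $s$ and $q=1+\kappa/n$, it reduces the error by a factor $2^{-J}$, down to a floor set by the full gradient, with
$$\tilde O\Big(n\min\big\{\sqrt q\,J,\ \ sJ+(sq)^{1/3}\min(J,s)^{2/3}\big\}\Big)$$
component evaluations. Up to logarithms, the condition number therefore contributes only an additive cost, and the eventual linear rate does not depend on it. For bounded $n$, we prove that this expression is optimal in $s$, $\kappa$ and $J$ simultaneously, among all randomized first-order methods. The hidden logarithms do not involve the accuracy.

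## I. Introduction

In outbreak detection and gene network analysis, the relevant variables tend to form a few connected pieces of a known graph. Estimating them leads to the problem
$$\min_x F(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where the $f_i$ are convex and $x\in\mathbb R^p$ is supported in a member of a family $\mathbb M$. Exact projection onto such a model is NP-hard in general. Algorithms therefore use the approximate head and tail projections of Hegde, Indyk and Schmidt [3], [4].

Zhou, Chen and Ying [2] combined these projections with stochastic gradients. Fox, Hernandez and Tong [1] added variance reduction, and their main theorem gives linear convergence to a neighborhood of the target. Its step-size interval is empty unless $\kappa<16/15$. It also needs a head constant close to one, and the radius of the neighborhood is governed by a sampled gradient.

More is known in related settings. Write $J$ for the number of times the error must be halved.

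For ordinary sparsity, hard thresholding tolerates any $\kappa$ if the support grows by a factor $O(\kappa^2)$ [5], and its variance-reduced form uses $O((n+\kappa)J)$ component gradients [6]. Overlapping groups are treated in [7]. Axiotis and Sviridenko [8] reduced the growth factor to $O(\kappa)$, which is conditionally optimal for matching the best sparse objective value [9].

Under global strong convexity, acceleration gives $O((n+\sqrt{n\kappa})J)$ [10]. The closest recent advance is the $\tilde O(1/T^3)$ rate for smooth functions on an $\ell_1$ ball [11]–[13]. Restarting it for a globally smooth problem with an $s$-sparse minimizer costs $\tilde O((s\kappa)^{1/3}J)$ full gradients. Each of these rates pays a power of $\kappa$ for every bit of accuracy.

**The contributions** of this paper are the following.

- We introduce GraphVRC-IHT, a variance-reduced cutting method that accesses the model only through head and tail projections. Its outputs lie in the same tail model as in [1], and its error floor involves only $\nabla F$.
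- We prove the bound in the abstract. Up to logarithms, it never exceeds $(n+\sqrt{n\kappa})J$ or $n(sq)^{1/3}J$, and it is at most $ns(J+q^{1/3})$.
- We prove a matching lower bound for bounded $n$. In particular, the exponent $2/3$ on $J$ is exact.

## II. Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $v_S$ is $v$ with its entries outside $S$ set to zero. We write $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. An *oracle call* returns one pair $(f_i(x),\nabla f_i(x))$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(2p\kappa)$ and factors depending on the projection constants. They hide nothing that depends on $J$. Appendix A collects the parameters.

**Definition 1 (Support model).** A model is a family of subsets of $[p]$. A vector lies in the model if some member contains its support. The sum of two models is $\mathbb M_1\oplus\mathbb M_2=\{S_1\cup S_2:S_1\in\mathbb M_1,\ S_2\in\mathbb M_2\}$.

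Fix models $\mathbb M,\mathbb M_H,\mathbb M_T$, and let $s$ bound the size of the members of $\mathbb M$ and $\mathbb M_T$. Let $\mathbb N_r$ be the sum of $\mathbb M$, $\mathbb M_T$ and $r$ copies of $\mathbb M_H$.

**Assumption 1 (Head projection).** For some $c_H\in(0,1]$ and every $v$, we can compute $H=\mathrm{Head}(v)\in\mathbb M_H$ with $\|v_H\|\ge c_H\max_{S\in\mathbb M\oplus\mathbb M_T}\|v_S\|$.

**Assumption 2 (Tail projection).** For some $c_T\ge1$ and every $v$, we can compute a vector $\mathrm{Tail}(v)$ in $\mathbb M_T$ with $\|v-\mathrm{Tail}(v)\|\le c_T\min_{S\in\mathbb M}\|v-v_S\|$.

These are the projections used in [1]. The weighted graph model, which limits the size, number of components and edge weight of a support, admits both in nearly linear time [3].

**Assumption 3 (RSC/RSS).** Every $f_i$ is convex and differentiable on $\mathbb R^p$. Whenever $x,y$ are supported in a common member of $\mathbb N_r$,
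$$\tfrac\alpha2\|x-y\|^2\le B_F(x,y)\le\tfrac L2\|x-y\|^2,\qquad B_{f_i}(x,y)\le\tfrac\beta2\|x-y\|^2 .$$
Here $r=\lceil2^{22}\chi\rceil$ and $\chi=16(1+c_T)^2L/(c_H^2\alpha)$. The constants are not optimized.

We may assume $L\le\beta\le nL$, because $B_F$ is the average of the nonnegative $B_{f_i}$. Put $\kappa=\beta/\alpha$ and $q=1+\kappa/n$.

The analysis in [1] uses one copy of $\mathbb M_H$. The larger order $r$ is our price for arbitrary conditioning, as it is in [5]–[8]. It depends on $L/\alpha$, which can be $n$ times smaller than $\kappa$.

The target $x^*$ is any vector in $\mathbb M$, for example a solution of (1). Define
$$\sigma=\max_{S\in\mathbb N_1}\|\nabla_SF(x^*)\|,\qquad R_*=\frac{32(1+c_T)^2}{c_H}\cdot\frac{\sigma}{\alpha}.$$
The method does not need to know either quantity.

## III. Methods

The method has three layers. The inner layer either lowers $F$ or finds a halfspace that contains $x^*$. The middle layer uses these outcomes to halve the error. The outer layer guesses how many entries of $x^*$ become visible at the current scale. Throughout,
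$$\tau=\min\Big\{1,\frac{16\beta\log(2p)}{nL}\Big\},\qquad \lambda=16\tau L,\qquad b=\Big\lceil\log_2\frac{8L}{c_H\alpha}\Big\rceil .$$

### A. The variance-reduced step

Fix a snapshot $\tilde x$ in $\mathbb M_T$ and a radius $R$, and put $\rho=R/c_H$. An *atom* is a point $\tilde x+w$ with $w$ in $\mathbb M_H$ and $\|w\|\le\rho$. For a vector $g$, let $H=\mathrm{Head}(g)$ and define the atom $A(g)=\tilde x-\rho g_H/\|g_H\|$, with $A(g)=\tilde x$ if $g_H=0$. Assumption 1 gives
$$\langle g,A(g)\rangle\le\langle g,x^*\rangle\quad\text{whenever }\|\tilde x-x^*\|\le R.\tag{2}$$

The step receives an iterate $z$, a center $y$, a weight $a\in(0,1]$ and a gap $\Delta$. It works with
$$G_i(v)=\frac{f_i((1-a)z+av)-f_i(z)}a,\qquad G=\frac1n\sum_iG_i,$$
and the parameters
$$\mu=a\lambda,\qquad \delta=\sqrt{\Delta/\mu},\qquad \nu=512aL,\qquad t=\lceil128\nu\rho^2/\Delta\rceil .$$

It maintains affine minorants $\ell_i\le G_i$ with average $\ell$, as in SDCA and MISO [18], [19]. It also maintains an affine function $\Lambda$, meant to satisfy $\Lambda(x^*)\le\ell(x^*)$, and increases the value
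$$D(\Lambda)=\min_w\big\{\Lambda(w)+\tfrac\mu2\|w-y\|^2\big\}.$$
Line 3 below is the Frank–Wolfe method [21], run with an approximate oracle on an enlarged set in the spirit of [22].

**Algorithm 1: Step**

1. Let $\ell_i$ be the tangent of $G_i$ at $z$, for all $i$. Set $\Lambda\equiv-3L\rho^2$.
2. If $\Lambda(y)-\delta\|\nabla\Lambda\|>-\Delta$, **return the cut** $\nabla\Lambda$.
3. Put $u=y-\nabla\Lambda/\mu$ and $\varphi=\ell+\frac\nu2\|\cdot-u\|^2$. From $v_0=\tilde x$, compute $v_{j+1}=v_j+\frac2{j+2}(A(\nabla\varphi(v_j))-v_j)$ for $0\le j<t$. Set $v=v_t$, $\bar v=\sum_{j<t}\frac{2(j+1)}{t(t+1)}v_j$, and
$$\Lambda'(w)=\varphi(v)-\Delta/16-\nu\langle\bar v-u,w-u\rangle .$$
4. If $\Lambda'(u)>\Lambda(u)+\Delta/16$, replace $\Lambda$ by the maximizer of $D$ on the segment $[\Lambda,\Lambda']$ and go to Line 2.
5. With probability $\tau$, evaluate $G(v)$ and, if $G(v)\le-\Delta/8$, **return the move** $v$.
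6. Put each $i$ into a batch $I$ independently with probability $\tau$. Let $\ell_i'$ be the tangent of $G_i$ at $v$. Set $e=\frac1n\sum_{i\in I}(\ell_i'-\ell_i)$ and $d=\nabla e$.
7. Start from $\Omega=\operatorname{supp}\tilde x\cup\operatorname{supp}v$, and repeat $\Omega\leftarrow\Omega\cup\mathrm{Head}(d_{\Omega^c})$ $t$ times. Set
$$\tilde e(w)=e(v)+\langle d_\Omega,w-v\rangle-\rho\|d_\Omega\|/\sqrt t .$$
8. Choose $\theta\in[0,1]$ to maximize $D(\Lambda+\theta\tilde e)$. Set $\Lambda\leftarrow\Lambda+\theta\tilde e$, and $\ell_i\leftarrow\ell_i+\theta(\ell_i'-\ell_i)$ for $i\in I$. Go to Line 2.

### B. Cutting rules and stages

A unit vector $g$ is a *$\delta$-deep cut* at $y$ if $\langle g,y-x^*\rangle\ge\delta$. We use two rules for choosing $y$. The center is never sent to the oracle, so it may be dense.

The *perceptron rule* starts at $y=\tilde x$ and answers a cut by $y\leftarrow y-\delta g$.

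The *centroid rule* has a parameter $k>0$ and starts from
$$K_0=\Big\{w:\ |w_j-\tilde x_j|\le R\ \ (j\in\operatorname{supp}\tilde x),\ \ \sum_{j\notin\operatorname{supp}\tilde x}|w_j|\le2\sqrt k\,R\Big\}.$$
It answers a cut by $K\leftarrow K\cap\{w:\langle g,y-w\rangle\ge\delta\}$. With $h=\delta/5$, its center is any point within distance $h$ of the mean of the log-concave density proportional to $\exp(-\operatorname{dist}(w,K)^2/2h^2)$. Such a point can be found by sampling, in polynomial time and with high probability [17].

Define
$$m_1(\delta)=R^2/\delta^2,\qquad m_2(\delta)=10s\log(1+4R/\delta)+100\sqrt{2k\log(2p)}\,R/\delta .$$
The coupling of moves and cuts below follows accelerated level methods [20], [12], [13].

**Algorithm 2: Stage$(\tilde x,R,k)$**

1. Set $z=\tilde x$.
2. For $\Delta=2^{-i}L\rho^2$, $i=1,\dots,\lceil\log_2\chi\rceil$, run one *phase*:
   - Let $T$ be the least positive integer with $T>\min\{m_1(\delta),m_2(\delta)\}$ at $\delta=\sqrt{T\Delta/\lambda}$. Put $a=1/T$.
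   - Start the perceptron rule if $m_1\le m_2$, and the centroid rule otherwise.
   - Call Step $9T$ times. After a move $v$, set $z\leftarrow(1-a)z+av$. After a cut, normalize it and pass it to the rule. A zero cut or an empty $K$ ends the phase.
3. Return $\mathrm{Tail}(z)$ if it is within $2R$ of $\tilde x$. Otherwise return $\tilde x$.

### C. GraphVRC-IHT

**Algorithm 3: GraphVRC-IHT.** The input is $x^0$ in $\mathbb M_T$ and $R_0\ge\|x^0-x^*\|$. Epoch $j=0,1,\dots$ uses $R_j=2^{-j}R_0$.

1. For $k=1/q,\ 2/q,\ 4/q,\dots$, while $k<s$:
   - Set $x=x^j$, and then $x\leftarrow\mathrm{Stage}(x,2^{-i}R_j,k)$ for $i=0,\dots,b-1$.
   - Let $H=\mathrm{Head}(\nabla F(x))$. If $\|\nabla_HF(x)\|\le c_H\alpha R_j/4$, accept $x^{j+1}=x$ and end the epoch.
2. If nothing was accepted, set $x^{j+1}=\mathrm{Stage}(x^j,R_j,s)$.

## IV. Theoretical Analysis

All proofs are in Appendix B. The three lemmas assume that the centroids have the stated accuracy.

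**Lemma 1.** Suppose that every cut is $\delta$-deep. If $\|\tilde x-x^*\|\le R$, the perceptron rule receives at most $m_1(\delta)$ cuts. If $x^*\in K_0$, the centroid rule receives at most $m_2(\delta)$ cuts.

The additive form of $m_2$ drives the improvement. Coordinates already in the support cost only a logarithm each. A Gaussian-width bound, as used for Steiner points in [13], would charge them $\sqrt s\,R/\delta$ at every scale. Our potential is the Wills functional [15], [16]. Its use here is related to the cuts through centroids of parallel bodies in [14].

**Lemma 2.** Consider any call to Step made by Algorithm 2.

(i) It makes $O(n\log\chi)$ oracle calls in expectation. A returned move satisfies $F((1-a)z+av)\le F(z)-a\Delta/8$.

(ii) If $\|\tilde x-x^*\|\le R$, $R\ge R_*$ and $F(z)-F(x^*)\ge\Delta$, then a returned cut is nonzero and, once normalized, $\delta$-deep.

**Lemma 3.** A stage makes $\tilde O(n\min\{\sqrt q,\ s+(kq)^{1/3}\})$ oracle calls in expectation. If $\|\tilde x-x^*\|\le R$, $R\ge R_*$ and $x^*\in K_0$, its output is within $R/2$ of $x^*$.

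Each entry of $x^*$ forces $k$ upward during only logarithmically many epochs. Summing over the epochs gives the main result.

**Theorem 4 (Main Theorem).** Let Assumptions 1–3 hold, let $J\ge1$ be an integer and let $\zeta\in(0,1)$. With probability at least $1-\zeta$, after
$$\tilde O\Big(n\min\big\{\sqrt q\,J,\ \ sJ+(sq)^{1/3}\min(J,s)^{2/3}\big\}\Big)\cdot\log\frac2\zeta$$
oracle calls, the current and all later iterates $x^j$ of GraphVRC-IHT lie in $\mathbb M_T$ and satisfy
$$\|x^j-x^*\|\le2^{-J}R_0+\frac{288(1+c_T)^2}{c_H}\cdot\frac\sigma\alpha .\tag{3}$$
In epoch $j$, the expected number of arithmetic operations and projections is polynomial in $n,p,\kappa$ and $\log((j+2)/\zeta)$.

The floor in (3) is measured on $\mathbb N_1$, the model used in [1], and carries no factor of $\kappa$. By Jensen's inequality, $\sigma\le\max_{S\in\mathbb N_1}\mathbb E\|\nabla_Sf_I(x^*)\|$ for the average $f_I$ over a uniform batch of any size. It vanishes when $\nabla F(x^*)=0$, whatever the individual gradients are.

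**Corollary 4.1.** For fixed $\zeta$, the bound (3) holds after $\tilde O(ns(J+q^{1/3}))$ oracle calls. If $J\le\min\{s,q/s^2\}$, then $\tilde O(n(sq)^{1/3}J^{2/3})$ calls suffice.

In the second regime the guarantee is superlinear: the number of correct bits grows like the $3/2$ power of the work.

**Theorem 5 (Lower bound).** There is an absolute constant $C$ with the following property. Let $s,\kappa\ge C$, $J\ge C\log\kappa$ and $p=\lceil s\kappa\rceil$. Let $\mathbb M$ consist of all sets of at most $s$ vertices of the complete graph, so that exact projections are available.

Consider a randomized method that is given $R_0\ge\|x^*\|$ and may query values and gradients anywhere. Suppose that, with probability at least $2/3$, it returns a point within $2^{-J}R_0$ of $x^*$, for every $1$-strongly convex and $\kappa$-smooth $F$ whose unconstrained minimizer $x^*$ lies in $\mathbb M$. Then its query budget is
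$$\tilde\Omega\Big(\min\big\{\sqrt\kappa\,J,\ \ sJ+(s\kappa)^{1/3}\min(J,s)^{2/3}\big\}\Big).$$

Taking every $f_i=F$ gives an instance of Assumption 3 with $\sigma=0$. Theorem 4 is therefore tight for bounded $n$.

## V. Conclusion

For graph-sparse estimation, the polynomial cost of ill-conditioning need only be paid at the scales where new entries of the target appear. This gives a guarantee for arbitrary conditioning and projection constants, with optimal joint dependence on sparsity, conditioning and accuracy when $n$ is bounded.

We do not claim optimality for growing $n$. The gains are in oracle complexity: the method uses function values and does more computation per gradient than those of [1]. It has not been tested numerically.

## Appendix A. Parameters Table

| Notation | Meaning |
|---|---|
| $\alpha,\ L,\ \beta$ | RSC constant of $F$, RSS constant of $F$, RSS constant of each $f_i$ |
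| $\kappa,\ q$ | $\beta/\alpha$ and $1+\kappa/n$ |
| $\chi,\ r$ | Gap reduction in a stage, order of the enlarged model |
| $\sigma,\ R_*$ | Restricted gradient norm at $x^*$, resulting noise radius |
| $\tau,\ \lambda$ | Sampling probability, proximal weight |
| $R,\ \rho$ | Stage radius, atom radius |
| $\Delta,\ T,\ \delta$ | Target gap, phase length parameter, cut depth |
| $k,\ b$ | Guessed number of emerging entries, stages per guess |

## Appendix B. Proof

### Auxiliary facts

**Lemma 6.** (a) Let $\ell\le\phi$ be affine, and suppose $B_\phi(v+w,v)\le\frac M2\|w\|^2$ for all $w$ supported in $\Omega$. Then $\|(\nabla\phi(v)-\nabla\ell)_\Omega\|^2\le2M(\phi(v)-\ell(v))$.

(b) For a family $\mathcal O$ of subsets of $[p]$, let $\|d\|_{\mathcal O}=\max_{\Omega\in\mathcal O}\|d_\Omega\|$. If the $\xi_i$ are independent Bernoulli$(\tau)$ variables, then
$$\mathbb E\Big\|\sum_i(\xi_i-\tau)d_i\Big\|_{\mathcal O}^2\le16\tau\log(2p)\sum_i\|d_i\|_{\mathcal O}^2 .$$

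*Proof.* For (a), evaluate $\phi-\ell\ge0$ at $v-(\nabla\phi(v)-\nabla\ell)_\Omega/M$.

For (b), symmetrization bounds the left side by $4\mathbb E\|\sum_i\epsilon_i\xi_id_i\|_{\mathcal O}^2$, where the $\epsilon_i$ are independent signs. Fix $\xi$ and write coordinate $j$ of this sum as $X_j(\sum_i\xi_id_{ij}^2)^{1/2}$. Each $X_j$ is $1$-subgaussian, so $\mathbb E\exp(X_j^2/4)\le\sqrt2$ and $\mathbb E\max_jX_j^2\le4\log(2p)$. The squared seminorm is at most $\max_jX_j^2\sum_i\xi_i\|d_i\|_{\mathcal O}^2$. Taking expectations proves the claim. ∎

**Supports.** We check that Assumption 3 covers every use made of it. In a phase, put $X=L\rho^2/\Delta$. Since $m_1=\lambda R^2/(T\Delta)\le16X/T$, we have $T\le1+4\sqrt X\le5X$.

A move is a convex combination of $t\le1+2^{16}X/T$ atoms. The values of $X$ in a stage sum to at most $4\chi$. Hence $z$ is always a convex combination of at most $1+36(2^{16}+5)\chi$ atoms. The point $v$ and the set $\Omega$ involve at most $2t\le2+2^{18}\chi$ further head sets. So one member of $\mathbb N_r$ contains $\Omega$ and the supports of $x^*,\tilde x,z,v$.

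### Proof of Lemma 1

A perceptron update lowers $\|y-x^*\|^2$ by at least $2\delta^2-\delta^2=\delta^2$. This gives $m_1$.

For a compact convex $K\subseteq\mathbb R^p$, define
$$Z(K)=(2\pi h^2)^{-p/2}\int\exp\big(-\operatorname{dist}(w,K)^2/2h^2\big)\,dw .$$
This functional is multiplicative over Cartesian products, and $Z(K)\ge1$ when $K$ is nonempty. We use two known results.

- *McMullen's inequality* [15], [16]: $\log Z(K)\le h^{-1}\mathbb E\sup_{w\in K}\langle\gamma,w\rangle$ for a standard Gaussian vector $\gamma$.
- *Grünbaum's inequality for log-concave densities* [17]: a closed halfspace containing the mean has probability at least $1/\mathrm e$.

An interval of length $2R$ has $Z=1+2R/(\sqrt{2\pi}h)\le1+4R/\delta$. Also $\mathbb E\|\gamma\|_\infty\le\sqrt{2\log(2p)}$. Applying McMullen's inequality to the $\ell_1$ factor of $K_0$ therefore gives $\log Z(K_0)\le m_2/10$. Since $x^*$ survives every cut, it suffices to show that each cut multiplies $Z$ by at most $\mathrm e^{-1/10}$.

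Let $V=\operatorname{dist}(\cdot,K)^2/2h^2$. Let $Y$ have density proportional to $\mathrm e^{-V}$, and let $X$ be the projection of $Y$ onto $K$. The gradient $\nabla V(Y)=(Y-X)/h^2$ is $h^{-2}$-Lipschitz. Integration by parts along the cut direction $g$ gives $\mathbb E(\partial_gV)^2=\mathbb E\,\partial_g^2V\le h^{-2}$, that is,
$$\mathbb E\langle g,Y-X\rangle^2\le h^2 .$$
With probability at least $1/\mathrm e-1/9>1/4$, we thus have both $\langle g,Y-\mathbb EY\rangle\ge0$ and $\langle g,Y-X\rangle\le3h$. On this event $\langle g,X-y\rangle\ge-4h$.

Every $w$ in the new body $K'$ has $\langle g,w-y\rangle\le-5h$, so $\|X-w\|\ge h$ on this event. The projection inequality $\|Y-w\|^2\ge\|Y-X\|^2+\|X-w\|^2$ then gives $\operatorname{dist}(Y,K')^2\ge\operatorname{dist}(Y,K)^2+h^2$. Off the event, the distance does not decrease. Hence
$$Z(K')/Z(K)\le1-\tfrac14(1-\mathrm e^{-1/2})<\mathrm e^{-1/10}.\qquad∎$$

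### Proof of Lemma 2

*Part (i).* The decrease of $F$ is the test in Line 5. For any affine $e$, completing the square gives
$$D(\Lambda+e)=D(\Lambda)+e(u)-\|\nabla e\|^2/2\mu .\tag{4}$$
The value $D$ starts at $-3L\rho^2$ and never decreases. Each $\ell_i$ is a convex combination of tangents, so $\ell_i\le G_i$.

Call a visit to Lines 5–8 a *round*. At its start the test in Line 2 has failed, so
$$D=\Lambda(y)-\frac{\|\nabla\Lambda\|^2}{2\mu}\le-\Delta+\delta\|\nabla\Lambda\|-\frac{\|\nabla\Lambda\|^2}{2\mu}\le-\frac\Delta2 .\tag{5}$$
Let $\Phi=-D-\Delta/4\ge\Delta/4$ at the start of a round, and let $\Phi=0$ after Step returns. We claim that, conditionally on the past, the next value satisfies
$$\mathbb E\,\Phi^+\le(1-\tau/2)\Phi.\tag{6}$$

If $G(v)\le-\Delta/8$, Step returns with probability $\tau$, and (6) holds. Assume now that $G(v)>-\Delta/8$. The test in Line 4 has failed, so $\varphi(v)\le\Lambda(u)+\Delta/8\le D+\Delta/8$. Therefore
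$$\Gamma:=G(v)-\ell(v)\ge\Phi+\tfrac\nu2\|v-u\|^2 .$$
Together with $\rho^2/t\le\Delta/(128\nu)\le\Gamma/(32\nu)$, this gives
$$\|u-v\|+\rho/\sqrt t\le2\sqrt{\Gamma/\nu}.\tag{7}$$

Let $\mathcal O$ be the family of unions of $\operatorname{supp}\tilde x\cup\operatorname{supp}v$ with $t$ members of $\mathbb M_H$. It does not depend on the batch. Put $d_i=\nabla G_i(v)-\nabla\ell_i$. By Lemma 6(a),
$$\frac1n\sum_i\|d_i\|_{\mathcal O}^2\le2a\beta\Gamma,\qquad\Big\|\frac1n\sum_id_i\Big\|_{\mathcal O}^2\le2aL\Gamma .$$
If $\tau<1$, splitting $d$ into its mean and fluctuation and applying Lemma 6(b) yields
$$\mathbb E\|d_\Omega\|^2\le4\tau^2aL\Gamma+\frac{64\tau a\beta\Gamma\log(2p)}n=8\tau^2aL\Gamma.\tag{8}$$
If $\tau=1$ there is no fluctuation, and the final bound still holds.

Line 8 does at least as well as $\theta=\Phi/\Gamma\le1$. For this choice, $0\le\theta e(v)\le\Phi$ and $\mathbb E\,\theta e(v)=\tau\Phi$. By (4),
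$$\Phi^+\le\big(\Phi-\theta e(v)\big)+\theta\|d_\Omega\|\big(\|u-v\|+\rho/\sqrt t\big)+\frac{\theta^2\|d_\Omega\|^2}{2\mu}.$$
The right side is nonnegative, so this also holds if Step returns before another round. By (7), (8) and the choices $\nu=512aL$ and $\mu=16\tau aL$, each of the last two terms has expectation at most $\tau\Phi/4$. This proves (6).

Always $\Phi\le3L\rho^2\le6\chi\Delta$. By (6) and Markov's inequality, more than $j$ rounds occur with probability at most $24\chi(1-\tau/2)^j$. The expected number of rounds is therefore $O(\tau^{-1}\log\chi)$. A round costs at most $2\tau n$ calls in expectation, and Line 1 costs $n$. This proves (i). The same bound holds for the remaining cost from any intermediate round.

*Computation between rounds.* Inequality (5) and $D\ge-3L\rho^2$ give
$$\|u-y\|=\|\nabla\Lambda\|/\mu\le2\delta+\rho\sqrt{6L/\mu}.$$
Under either rule, $\|y-\tilde x\|/\rho$ is polynomially bounded, and so $\|\nabla\Lambda'-\nabla\Lambda\|/(L\rho)$ is as well. By (4), each update in Line 4 raises $D$ by at least
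$$\min\Big\{\frac\Delta{32},\ \frac{\mu\Delta^2}{512\|\nabla\Lambda'-\nabla\Lambda\|^2}\Big\}.$$
There are thus polynomially many such updates. They use no oracle calls.

*Part (ii).* We show that $\Lambda(x^*)\le\ell(x^*)$ throughout.

*Line 1.* Moves lower $F$, and $R\ge R_*$. Hence
$$F(z)-F(x^*)\le F(\tilde x)-F(x^*)\le\sigma R+LR^2/2\le L\rho^2.\tag{9}$$
Since $\|z-x^*\|\le2\rho$, we get $\ell(x^*)=F(x^*)-F(z)-B_F(x^*,z)\ge-3L\rho^2$.

*Line 4.* Let $\psi_j=\varphi(v_j)+\langle\nabla\varphi(v_j),A(\nabla\varphi(v_j))-v_j\rangle$. Convex combinations of atoms are at most $2\rho$ apart, so
$$\varphi(v_{j+1})\le\frac j{j+2}\varphi(v_j)+\frac2{j+2}\psi_j+\frac{8\nu\rho^2}{(j+2)^2}.$$
Multiplying by $(j+1)(j+2)$ and summing gives
$$\varphi(v)\le\sum_{j<t}\frac{2(j+1)}{t(t+1)}\psi_j+\frac{8\nu\rho^2}{t}.$$
The last term is at most $\Delta/16$. By (2), $\psi_j$ is at most the tangent of $\varphi$ at $v_j$ evaluated at $x^*$. That value is at most $\ell(x^*)+\nu\langle v_j-u,x^*-u\rangle$. Thus $\Lambda'(x^*)\le\ell(x^*)$, and the inequality holds on the whole segment $[\Lambda,\Lambda']$.

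*Line 8.* Line 7 adds $t$ disjoint pieces to $\Omega$. On each of them, $d$ has norm at least $c_H\max_{S\in\mathbb M\oplus\mathbb M_T}\|d_{S\setminus\Omega}\|$, where $\Omega$ is the final set. So this maximum is at most $\|d_\Omega\|/(c_H\sqrt t)$. Both $v$ and $\tilde x$ vanish outside $\Omega$, and therefore
$$\langle d_{\Omega^c},x^*-v\rangle=\langle d_{\Omega^c},x^*-\tilde x\rangle\ge-\rho\|d_\Omega\|/\sqrt t .$$
Hence $\tilde e(x^*)\le e(x^*)$. Since $\ell$ changes by $\theta e$, the invariant is preserved.

By convexity, $\Lambda(x^*)\le G(x^*)\le F(x^*)-F(z)\le-\Delta$. When Line 2 returns, subtracting gives $\langle\nabla\Lambda,y-x^*\rangle>\delta\|\nabla\Lambda\|$. ∎

### Proof of Lemma 3

Put $Q=\lambda R^2/\Delta$. In every phase, $Q\le32(1+c_T)^2\lambda/\alpha=\tilde O(q)$ and $R^2/\delta^2=Q/T$. The definition of $T$ gives both
$$T\le1+\sqrt Q\qquad\text{and}\qquad T=O\big(s\log(2+Q)+(kQ\log(2p))^{1/3}\big).$$
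Lemma 2(i) now gives the cost, with no hypothesis on $x^*$.

For accuracy, we show that each phase ends with $F(z)-F(x^*)\le\Delta$. By (9) and induction, it starts with gap at most $2\Delta$. Suppose the gap stays above $\Delta$. Then all cuts are nonzero and $\delta$-deep by Lemma 2(ii), so the phase does not end early. By Lemma 1 there are fewer than $T$ cuts. The more than $8T$ moves lower $F$ by more than $\Delta$, a contradiction.

The final gap is therefore at most $L\rho^2/\chi=\alpha R^2/(16(1+c_T)^2)$. Since $z$ is a convex combination of atoms,
$$|\langle\nabla F(x^*),z-x^*\rangle|\le\sigma\rho+\sigma R\le\frac{\alpha R^2}{16(1+c_T)^2},$$
where the last step uses $R\ge R_*$. Restricted strong convexity gives $\|z-x^*\|\le R/(2(1+c_T))$. By Assumption 2,
$$\|\mathrm{Tail}(z)-x^*\|\le(1+c_T)\|z-x^*\|\le R/2 .$$
This point is within $2R$ of $\tilde x$, so it is the output. ∎

### Proof of Theorem 4 and Corollary 4.1

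Compute the $i$-th centroid with failure probability at most $\zeta/(4i^2)$. Then all centroids are accurate with probability at least $1-\zeta/2$. We analyze the run up to the first inaccurate one. Let $j_*$ be the first index with $R_{j_*}<R_*$, possibly infinite.

*Accuracy.* We prove $\|x^j-x^*\|\le R_j$ for $j\le j_*$ by induction. Let $j<j_*$. For any $x$ in $\mathbb M_T$ and $H=\mathrm{Head}(\nabla F(x))$,
$$\alpha\|x-x^*\|^2\le\langle\nabla F(x)-\nabla F(x^*),x-x^*\rangle\le\big(\|\nabla_HF(x)\|/c_H+\sigma\big)\|x-x^*\| .$$
An accepted point therefore has error at most $R_j/4+\sigma/\alpha\le R_j/2$. If nothing is accepted, Lemma 3 applies, because $x^*\in K_0$ for $k=s$ by Cauchy–Schwarz.

Every epoch moves the iterate by at most $4R_j$, by Line 3 of Algorithm 2. So for $j\ge j_*$ the error is at most $9R_{j_*}<9R_*$. Thus (3) holds for all $j\ge\min(J,j_*)$.

*Cost of one epoch.* Put $P=2^bs\sqrt q$ and
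$$k_j=\#\{i:\ R_j/P<|x_i^*|\le R_j\}.$$
Suppose that $R_j\ge2^bR_*$, and consider a guess $k\ge\max(k_j,1/q)$. Take a stage of this guess with radius $R$ and $\|\tilde x-x^*\|\le R$.

Outside $\operatorname{supp}\tilde x$, the vector $x^*$ has norm at most $R$. Its entries there that exceed $R_j/P$ in magnitude have $\ell_1$ norm at most $\sqrt{k_j}R$. The others have $\ell_1$ norm at most $sR_j/P\le R/\sqrt q$. Hence $x^*\in K_0$.

By Lemma 3, all $b$ stages succeed, and the candidate $x$ has error at most $2^{-b}R_j$. Lemma 6(a), applied with the tangent of $F$ at $x^*$, gives
$$\|\nabla_HF(x)\|\le\sigma+L\|x-x^*\|\le2^{1-b}LR_j\le c_H\alpha R_j/4 .$$
The candidate is therefore accepted. It follows that every value of $k$ used in the epoch, including the fallback $s$ if it is reached, is at most $2k_j+1/q$. The expected cost of the epoch is
$$\tilde O\big(n\min\{\sqrt q,\ s+(k_jq)^{1/3}\}\big).$$
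At most $b$ epochs have $R_*\le R_j<2^bR_*$. They satisfy the same bound with $s$ in place of $k_j$.

*Total cost.* Each nonzero entry of $x^*$ is counted in at most $\Theta=1+\log_2P$ of the numbers $k_j$. So $\sum_jk_j\le s\Theta$, and at most $s\Theta$ of them are nonzero. By Hölder's inequality,
$$\sum_{j<J}k_j^{1/3}\le\min(J,s\Theta)^{2/3}(s\Theta)^{1/3}.$$
The expected cost of the first $\min(J,j_*)$ epochs is thus at most a number $N\ge2n$ of the order claimed, without the factor $\log(2/\zeta)$.

The same bound holds for the remaining cost from any intermediate round. By Markov's inequality, these epochs then finish within $2N$ further calls with conditional probability at least $1/2$. A round costs at most $2n$, so the total exceeds $3Ni$ with probability at most $2^{-i}$. Take $i=\lceil\log_2(2/\zeta)\rceil$.

The time bound follows from the proof of Lemma 2 and from [17]. For the corollary, use $(sq)^{1/3}\min(J,s)^{2/3}\le sq^{1/3}$, and note that $sJ\le(sq)^{1/3}J^{2/3}$ when $J\le q/s^2$. ∎

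### Proof of Theorem 5

Notation in this proof is local. We nest $K$ search problems at decreasing scales. Each is a locally smoothed maximum, as in [23].

*Construction.* Fix integers $m\ge300$ and $k,K\ge1$. Put
$$N=mk,\quad A=10N,\quad\omega=A^{-2},\quad l=\log(16N),\quad\eta=\frac1{100mNl},\quad\rho_j=\omega^{j-1}.$$
Level $j$ has a block $B_j$ of $N$ coordinates, split into $k$ groups of size $m$. The blocks will be either all equal or pairwise disjoint.

Independently for each level, *plant* one uniformly random coordinate in each group, and let $\theta_j$ be the indicator vector of the planted set. Draw independent standard exponentials $E_{ji}$, and put $w_{ji}=\exp(-\min(E_{ji},l)/l)\in[1/\mathrm e,1]$. Define
$$h_j(u)=\max\Big\{\max_{i\in B_j\text{ unplanted}}w_{ji}|u_i|,\ \ \frac1m\max_{\text{groups }g}\Big|\sum_{i\in g}u_i-1\Big|,\ \ \frac1m\|u_{B_j^c}\|\Big\}.$$
This function is convex and $1$-Lipschitz, and it vanishes at $\theta_j$. Unplanted entries in $B_j$ satisfy $|u_i|\le\mathrm e\,h_j(u)$, so planted entries satisfy $|u_i-1|\le4m\,h_j(u)$. Hence
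$$\|u-\theta_j\|_\infty\le4m\,h_j(u),\qquad\|u-\theta_j\|\le5m\sqrt k\,h_j(u).\tag{10}$$

Let $\tilde h_j(u)=\min_v\{h_j(v)+\|u-v\|^2/2\eta\}$ be the Moreau envelope. It is nonnegative, convex, $1$-Lipschitz and $\eta^{-1}$-smooth. It satisfies $h_j-\eta/2\le\tilde h_j\le h_j$, and the minimizing $v$ is within $\eta$ of $u$. Put $\tilde h_{K+1}=0$.

Set $c_1=0$, $c_{j+1}=c_j+\rho_j\theta_j$ and $x^*=c_{K+1}$. Write $u_j=(x-c_j)/\rho_j$, so that $u_j-\theta_j=\omega u_{j+1}$. For $j\le K+1$, define
$$F_j(x)=\rho_j^2\Big(\tfrac12\|u_j\|^2-\tfrac k2+A\tilde h_j(u_j)\Big)+\frac k5\sum_{i<j}\rho_i^2 .$$
Let $\psi(t)$ equal $0$ for $t\le-k/10$, equal $t$ for $t\ge k/10$, and equal $\frac5{2k}(t+k/10)^2$ in between. The hard function is
$$F=F_1+\sum_{j=1}^K\rho_j^2\,\psi\big((F_{j+1}-F_j)/\rho_j^2\big).$$

*Local form.* Expanding the squares gives
$$\frac{F_j-F_{j+1}}{\rho_j^2}=\langle\theta_j,u_j-\theta_j\rangle+A\tilde h_j(u_j)-\frac k5-\omega^2\Big(A\tilde h_{j+1}(u_{j+1})-\frac k2\Big).$$
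Write $h=h_j(u_j)$. By (10), the first term has absolute value at most $5Nh$. Since $\tilde h_{j+1}(u_{j+1})\le\|u_{j+1}\|+\sqrt k$, the last term has absolute value at most $h/2+0.001$. Therefore
$$4Nh-\frac k5-0.01\le\frac{F_j-F_{j+1}}{\rho_j^2}\le16Nh-\frac k5+0.01.\tag{11}$$

Say that $x$ *solves* level $j$ if $h_j(u_j)<1/(10m)$. Two consequences of (11) follow.

- If $x$ does not solve level $j$, the middle of (11) exceeds $k/10$. The $j$-th summand of $F$ then vanishes near $x$.
- If $x$ solves level $j+1$, then $\|u_{j+1}\|\le2\sqrt k$ and $h\le2\sqrt k\,\omega$. So $x$ solves level $j$, and the middle of (11) is below $-k/10$. The $j$-th summand then equals $F_{j+1}-F_j$ near $x$.

The solved levels thus form an initial segment $1,\dots,j$, and near $x$,
$$F=F_j+\rho_j^2\,\psi\big((F_{j+1}-F_j)/\rho_j^2\big).\tag{12}$$
If no level is solved, $F=F_1$ near $x$.

As a function of the pair $(F_j,F_{j+1})$, the right side of (12) is convex and nondecreasing, and it commutes with adding a common term. Every $F_j-\frac12\|x\|^2$ is convex, so $F$ is $1$-strongly convex. Also $\|\nabla F_{j+1}-\nabla F_j\|\le2A\rho_j$, so $F$ is smooth with constant
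$$1+A/\eta+20A^2/k\le2000\,m^3k^2l.$$
By (11) with $j=K$ and $h=0$, we have $F=F_{K+1}$ near $x^*$. Hence $x^*$ is the minimizer.

Take $R_0=2\sqrt k\ge\|x^*\|$. If $2^{-J}\le\omega^K$, every point within $2^{-J}R_0$ of $x^*$ solves level $K$.

*One level costs $\Omega(N)$ queries.* Treat the output as a final query. Let $t_j$ be the index of the first query that solves level $j$, possibly infinite, and let $t_0=1$. By (12), the index $t_{j-1}$ and the query points up to it are determined by the method's coins and the levels below $j$. Condition on these. With $t=\lfloor N/288\rfloor$, we show that
$$\Pr[t_j\ge t_{j-1}+t]\ge1/2.\tag{13}$$

Assume $t_{j-1}<\infty$ and drop the index $j$. Replace the weights by $w_i=\exp(-E_i/l)$. This changes the level with probability at most $N\mathrm e^{-l}=1/16$.

A *probe* of a coordinate reveals whether it is planted, and is a *miss* if it is not. We simulate the $t$ queries starting at index $t_{j-1}$. For a query with rescaled point $u$, give each $i\in B$ the score $w_i|u_i|$, and proceed as follows.

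1. Probe the unprobed coordinates of positive score, in decreasing order of score, until the first miss.
2. If a miss occurred, with score $S$, also probe every unprobed coordinate of score at least $S\exp(-1/(Nl))$.

The probed coordinates and their weights now determine $h(u)$. If $h(u)\ge1/(10m)$, every unprobed score is at most
$$h(u)\exp(-1/(Nl))\le h(u)-5\eta .$$
The unprobed terms are then inactive within distance $2\eta$ of $u$. So the probed data determine $\tilde h$ near $u$, and by (12) they determine the oracle's answer. If $h(u)<1/(10m)$, rounding $u$ gives $\theta$ by (10). We then probe all planted coordinates with no further miss, and stop.

Given $\theta$ and the order and weights of the probes so far, the unprobed $E_i$ are independent exponentials conditioned to exceed known thresholds. By memorylessness, Step 2 probes each of them with probability at most $1/N$. Over $t$ queries, Step 2 therefore makes more than $8t$ probes with probability at most $1/8$. Outside this event, solving the level means finding all planted coordinates with at most $9t\le N/32$ misses.

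Given the weights, the simulation is a decision tree that probes $\theta$. Extend it until all planted coordinates are found. In each group, the number of misses before the planted coordinate is found is uniform on $\{0,\dots,m-1\}$. It is at most $m/16$ with probability at most $1/8$. A total of at most $N/32$ misses requires this in at least half of the groups, which has probability at most $1/4$ by Markov's inequality. Since $1/16+1/8+1/4<1/2$, inequality (13) follows.

The number of levels with $t_j\ge t_{j-1}+t$ thus dominates a Binomial$(K,1/2)$ variable. So $t_K-1\ge Kt/2$ with probability at least $1/2$. A method that succeeds with probability $2/3$ needs $\Omega(Kmk)$ queries.

*Choice of parameters.* Put
$$\bar\kappa=\frac{\kappa}{2000\log(16\kappa)},\qquad\bar K=\Big\lfloor\frac J{2\log_2(10\kappa)}\Big\rfloor .$$
If $m^3k^2\le\bar\kappa$ and $K\le\bar K$, then $F$ is $\kappa$-smooth and $2^{-J}\le\omega^K$.

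First take equal blocks, with $K=\bar K$, $m=300$ and $k=\lfloor\min\{s/300,(\bar\kappa/300^3)^{1/2}\}\rfloor$. Then $x^*$ has at most $mk\le s$ nonzero entries, and the lower bound is $\tilde\Omega(J\min\{s,\sqrt\kappa\})$. This proves the theorem when $\bar\kappa\le300^3s^2$.

When $\bar\kappa>300^3s^2$, the first choice gives $\tilde\Omega(sJ)$. In this case also take disjoint blocks, with $K=\min(\bar K,s)$, $k=\lfloor s/K\rfloor$ and $m=\lfloor(\bar\kappa/k^2)^{1/3}\rfloor\ge300$. Then $x^*$ has $Kk\le s$ nonzero entries, the blocks fit into $[p]$, and
$$Kmk=\Omega\big(K^{2/3}(s\bar\kappa)^{1/3}\big)=\tilde\Omega\big((s\kappa)^{1/3}\min(J,s)^{2/3}\big).$$
The larger of the two bounds is at least half their sum. ∎
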